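\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\CM}{\mathcal{C}_M}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Thermal runaway in energy-constrained\\ mean-field Langevin dynamics}\thanks{\textit{\underline{Mathematics Subject Classification}}: \textbf{35Q84; 39B62; 60J60; 82C31}}}
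\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constrained Wasserstein gradient flow of \cite{AA} near the measures at which its Lagrange multiplier is singular. The state space is the torus, the free energy is strictly convex, the noise is fixed, and the constraint prescribes the mean of a generic Morse function $W$. We show that the flow is metastable as soon as the constraint can be met by a measure carried by the local minima of $W$. Among initial data of free energy at most $h$, the worst relaxation time is then $\exp((\Gamma+o(1))e^{2h/d})$, with an explicit constant $\Gamma$. The inverse of the best constrained log-Sobolev constant has the same asymptotics. We also describe how the metastable phase ends. A flow started with thermal energy $\eps$ hardly moves until a time equivalent to $C\eps^3e^{dD/(2\eps)}$, where $D$ is the depth of a well and $C$ is explicit. It then passes to equilibrium in a window of time that stays bounded as $\eps\to0$.
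\end{abstract}

\tableofcontents

\addcontentsline{toc}{section}{Introduction}
\section*{Introduction}

In \cite{AA}, Aboubacrine Assadek considers the Wasserstein gradient flow of a free energy $\cE=H+\sigma^2\Ent[\cdot|dx]$ on a level set $\CM=\{E=M\}$ of a second energy. That paper computes the Lagrange multiplier and deduces exponential convergence from geodesic convexity, from dissipativity, or from a constrained log-Sobolev inequality. We take its linear constraint $E(\mu)=\int W\,d\mu$, work on the flat torus $\T$, and choose units in which $\sigma=1$. With $V_\mu:=\frac{\delta H}{\delta m}(\mu,\cdot)$, the flow is
\begin{equation}\label{flow}
\partial_t\mu_t=\nabla\cdot\big(\nabla\mu_t+\mu_t\nabla(V_{\mu_t}+\lambda_{\mu_t}W)\big),
\qquad
\lambda_\mu:=\frac{\int(\Delta W-\nabla V_\mu\cdot\nabla W)\,d\mu}{\int|\nabla W|^2\,d\mu}.
\end{equation}

A standing hypothesis of \cite{AA} is that the denominator in \eqref{flow} is bounded below on $\CM$. It fails whenever $M$ lies between two critical values of $W$, since $\CM$ then contains a mixture of Dirac masses at critical points. This leads to our question.
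\begin{quote}
\emph{How long can the flow be held near such a measure, and how does it leave?}
\end{quote}

The following heuristic explains the answer. Suppose that the mass lies near the local minima of $W$, with only a small energy $\eps$ to spare. Then $\lambda\approx d/(2\eps)$, so the constraint itself puts the system at low temperature. Mass leaks from the shallowest occupied well to a lower one at the Kramers rate. As energy is conserved, the leak heats the system, and this accelerates the leak. The same feedback causes adiabatic thermal explosions in chemical kinetics \cite{FK}, where the Arrhenius law is postulated. Here the whole scenario is derived from \eqref{flow}.

The earlier quantitative results closest to ours concern constraint functions without critical points. Eberle, Niethammer and Schlichting \cite{ENS} obtain rates from log-Sobolev inequalities for $W(x)=x$. Conlon and Schlichting \cite{CS} do so for a related model with increasing $W$ on the half-line. Herrmann, Niethammer and Vel\'azquez \cite{HNV} study Kramers-type transitions for $W(x)=x$, with a double-well confinement, a moving constraint and vanishing noise. Flows with general moment constraints are linearized at equilibrium in \cite{KMP} and used for sampling in \cite{MGD}. For linear diffusions at a prescribed low temperature, sharp transition times are given by the Eyring--Kramers formula \cite{BEGK}. Our equation has no small parameter, and its free energy has a single local minimizer. The temperature is an unknown, and its inverse must be followed to within $o(1)$ for an exponentially long time. We know of no earlier sharp relaxation estimate in this situation.

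Several tools are borrowed. Capacities are computed as in \cite{BEGK}, in the soft form of Bianchi and Gaudilli\`ere \cite{BG}. The wells are organized by a spanning tree, as in \cite{Cam}. The convexity inequality \eqref{sandwich} comes from \cite{Chi,NWS}. Controlling errors by the dissipation is in the spirit of Otto and Reznikoff \cite{OR}.

\subsection*{\underline{Main contributions}}
\begin{itemize}
\item \textbf{(C1)} The worst relaxation time and the inverse of the best constrained log-Sobolev constant are doubly exponential in the free energy, and we identify the constant: see \cref{Thm1}.
\item \textbf{(C2)} We find the lifetime of the metastable phase, with its prefactor, in any dimension and for any number of wells: see \cref{Thm2}(i).
\item \textbf{(C3)} This phase ends in a cutoff with bounded window, before which the multiplier follows an explicit logarithmic law: see \cref{Thm2}(ii)--(iii).
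\item \textbf{(C4)} Each of the singular measures in question is joined to the equilibrium by a solution defined for all real times: see \cref{Thm3}.
\end{itemize}

\subsection*{\underline{Plan of the paper}}
\cref{S1} states the results. \cref{S2} describes the measures that dissipate little. \cref{S3} estimates transitions between wells at a given temperature, and \cref{S4} carries these estimates over to the nonlinear flow. \cref{S5} gives examples. The main theorems are proved in \cref{S6}.

\section{Assumptions and main theorems}\label{S1}

Let $W$ be a smooth Morse function on $\T$ with distinct critical values, and let $\min W<M<\max W$.

\medskip\noindent\textbf{About the landscape.} Let $x_1,\dots,x_N$ be the local minima of $W$, and $W_i:=W(x_i)$. Let $S_{ij}$ be the minimum, over paths from $x_i$ to $x_j$, of the maximum of $W$ on the path. The \emph{depth} of $x_i$ is
\[
D_i:=\min\{S_{ij}:W_j<W_i\}-W_i,
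\]
with $D_i=+\infty$ for the global minimum.

\subsection*{\underline{Assumptions}}

The following two assumptions are in force throughout.

\begin{assumption}[\texttt{Smooth convex Hamiltonian}]
The functional $H$ is convex along linear interpolations. For every $k$, its flat derivative satisfies $\|V_\mu\|_{C^k}\le C_k$ and $\|V_\mu-V_{\mu'}\|_{C^k}\le C_k\mathcal W_1(\mu,\mu')$.
\end{assumption}

\begin{assumption}[\texttt{Generic landscape}]
The depths are distinct. The two curves of steepest descent issued from each critical point of index one end at local minima. The same conditions hold for $-W$.
\end{assumption}

The condition on descent curves follows from the Morse--Smale property. The free energy $\cE=H+\Ent[\cdot|dx]$ is lower semicontinuous and strictly convex, so it has a unique minimizer $\mu_\infty$ on $\CM$. We put $\cE_\infty:=\cE(\mu_\infty)$. As in \cite{AA}, the invariant measure map and the constrained Fisher information are
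\[
\Phi(\mu):=\frac1{Z_\mu}e^{-V_\mu-\lambda_\mu W}dx,
\qquad
\cI(\mu):=\int\Big|\nabla\ln\frac{d\mu}{d\Phi(\mu)}\Big|^2d\mu .
\]

A \emph{frozen state} is a measure $\nu\in\CM$ carried either by the local minima of $W$ or by its local maxima. For a frozen state $\nu=\sum_i\nu_i\delta_{x_i}$ of the first kind, set
\begin{equation}\label{DS}
D(\nu):=\min\{D_i:\nu_i>0\},
\qquad
\Sigma(\nu):=H(\nu)+\sum_i\nu_i\ln\Big(\nu_i\sqrt{\det\nabla^2W(x_i)}\Big).
\end{equation}
We have $D(\nu)<\infty$ because $M>\min W$. Replacing $(W,M)$ by $(-W,-M)$ leaves the flow unchanged and exchanges the two kinds. All definitions and results are transferred to the second kind in this way.

\subsection*{\underline{Relaxation time and log-Sobolev constant}}

For $\eta>0$ and $h>\cE_\infty$, define
\[
T_\eta(h):=\sup_{\mu_0\in\CM,\ \cE(\mu_0)\le h}\inf\{t:\cE(\mu_t)-\cE_\infty\le\eta\},
\qquad
\rho_{LS}(h):=\inf_{\mu\in\CM,\ \cE_\infty<\cE(\mu)\le h}\frac{\cI(\mu)}{2(\cE(\mu)-\cE_\infty)}.
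\]
Thus $\rho_{LS}(h)$ is the best constant, on $\{\cE\le h\}$, in the constrained log-Sobolev inequality assumed in \cite{AA}.

\begin{theorem}[\texttt{Doubly exponential relaxation}]\label{Thm1}
Suppose that a frozen state exists. Then, for every $\eta>0$,
\[
\lim_{h\to\infty}e^{-2h/d}\ln T_\eta(h)
=\lim_{h\to\infty}e^{-2h/d}\ln\frac1{\rho_{LS}(h)}
=\Gamma:=2\pi e\sup_{\nu\ \mathrm{frozen}}D(\nu)\,e^{-2\Sigma(\nu)/d}\in(0,\infty).
\]
\end{theorem}

\subsection*{\underline{Ignition and cutoff}}

Fix a frozen state $\nu$ carried by the minima. Write $D:=D(\nu)$, and number the minima so that $D_1=D$. Then $\nu_1>0$. Call $i$ \emph{deep} if $D_i\ge D$, and \emph{shallow} otherwise.

\medskip\noindent\textbf{About the thermal energy.} Let $B_i(\delta)$ be the component of $\{W<W_i+\delta\}$ that contains $x_i$. Fix $\delta_0>0$ so small that the critical values are more than $3\delta_0$ apart, that $B_i(3\delta_0)$ is convex, and that $\nabla^2W$ and $\Delta W-\nabla V_\mu\cdot\nabla W$ are uniformly positive on it, for all $i$ and $\mu$. Put
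\[
B_i':=B_i(\delta_0),\quad B_i:=B_i(2\delta_0),\quad B':=\bigcup_iB_i',\quad B:=\bigcup_iB_i,\quad
\eps(\mu):=\sum_i\int_{B_i}(W-W_i)\,d\mu .
\]
We call $\eps(\mu)$ the \emph{thermal energy}. Laplace's method gives
\begin{equation}\label{laplaceb}
\frac{\int_{B_i}(W-W_i)e^{-V-\lambda W}dx}{\int_{B_i}e^{-V-\lambda W}dx}
=\frac d{2\lambda}+\frac{b_i(V)}{\lambda^2}+O(\lambda^{-3}),
\end{equation}
where $b_i(V)$ is a polynomial in $\nabla V(x_i)$ and $\nabla^2V(x_i)$. Set $b:=\sum_i\nu_ib_i(V_\nu)$.

\medskip\noindent\textbf{About the released energy.} As $l$ increases, components of $\{W<l\}$ merge at $N-1$ saddles of index one. The two descent curves of such a saddle end at minima $x_i$ and $x_j$. We call $\{i,j\}$ an \emph{edge}, and the value of $W$ at the saddle its \emph{height}. The edges form a tree, and for $i\ne j$ the number $S_{ij}$ is the largest height on the path from $i$ to $j$.

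Go through the edges by increasing height. Keep an edge unless both its ends are already connected to deep indices by kept edges (a deep index is connected to itself). Each component of the resulting forest contains exactly one deep index. The one in the component of $i$ is its \emph{root} $r(i)$.

Let $z$ be the saddle with $W(z)=W_1+D$, and $-\omega$ the negative eigenvalue of $\nabla^2W(z)$. Let $\{i_*,j_*\}$ be the edge of $z$, with $i_*$ on the side of $x_1$. Define
\begin{equation}\label{constants}
Q:=W_1-W_{r(j_*)},\qquad
A(V):=\frac{\omega}{2\pi}\sqrt{\frac{\det\nabla^2W(x_1)}{|\det\nabla^2W(z)|}}\;e^{V(x_1)-V(z)},\qquad
K:=\frac{d}{2DQ\nu_1A(V_\nu)}.
\end{equation}
The number $Q$ is the energy released by a unit of mass that leaves the first well. It is positive by \cref{Roots}.

\begin{theorem}[\texttt{Ignition time and cutoff}]\label{Thm2}
Let $\mu_0^n\in\CM$ be carried by $\bigcup_{i\ \mathrm{deep}}B_i'$, converge weakly to $\nu$, and satisfy $\eps_n:=\eps(\mu_0^n)>0$. Let $\mu^n_t$ solve \eqref{flow}, with multiplier $\lambda_t^n$. There are times $\tau_n$, and constants $c,C>0$ independent of $n$, with the following properties.
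\begin{enumerate}
\item[(i)] As $n\to\infty$,
\[
\tau_n=(1+o(1))\,Ke^{2bD/d}\Big(\frac{2\eps_n}{d}\Big)^3\exp\Big(\frac{dD}{2\eps_n}\Big).
\]
\item[(ii)] For all large $n$,
\[
\mathcal W_2^2(\mu^n_{\tau_n-s},\mu_0^n)\le\frac{C}{\ln(2+s)}\quad(0\le s\le\tau_n),
\qquad
\cE(\mu^n_{\tau_n+s})-\cE_\infty\le Ce^{-cs}\quad(s\ge0).
\]
\item[(iii)] If $s_n\to\infty$ and $s_n\le\tau_n/2$, then
\[
D\lambda^n_{\tau_n-s_n}=\ln s_n+3\ln\ln s_n-\ln(KD^3)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[\texttt{Eternal solutions}]\label{Thm3}
There is a solution $(\mu_t)_{t\in\mathbb R}$ of \eqref{flow} in $\CM$ that tends to $\nu$ as $t\to-\infty$ and to $\mu_\infty$ as $t\to+\infty$. It satisfies $D\lambda_{\mu_t}=\ln|t|+3\ln\ln|t|-\ln(KD^3)+o(1)$ as $t\to-\infty$.
\end{theorem}

\begin{remark}
The initial data in \cref{Thm2} may be singular and need not be in local equilibrium. A linear diffusion at low temperature loses the mass of a well gradually, over a time comparable to its lifetime. Here, by (ii), all but an arbitrarily small part of the transition takes place in bounded time.
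\end{remark}

\begin{remark}
We do not prove that the solution in \cref{Thm3} is unique up to time translation. We also do not treat nonlinear constraints or the particle system of \cite{AA}.
\end{remark}

\noindent\textbf{Conventions.} Positive constants $c,C$ may change from line to line and depend only on $H,W,M,\delta_0$ and $\nu$. Estimates involving a parameter $\lambda$ or $\Lambda$ are meant for large positive values of it, uniformly in $V\in\mathcal V:=\{V_\mu:\mu\in\mathcal P(\T)\}$. The total variation norm is $\|\cdot\|$.

\section{Characterization of almost stationary states}\label{S2}

\begin{proposition}[\texttt{Global solutions and convexity}]\label{Basic}
If $\mu_0\in\CM$ and $\int|\nabla W|^2d\mu_0>0$, then \eqref{flow} has a unique global solution. It stays in $\CM$, its multiplier is bounded, and $\frac d{dt}\cE(\mu_t)=-\cI(\mu_t)$ for $t>0$. For all $\mu,\mu'\in\CM$ of finite entropy,
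\begin{align}
\cE(\mu')-\cE(\mu)&\ge\Ent[\mu'|\Phi(\mu)]-\Ent[\mu|\Phi(\mu)],\label{sandwich}\\
\cE(\mu)-\cE_\infty&\le Ce^{C|\lambda_\mu|}\,\cI(\mu).\label{HS}
\end{align}
Moreover $\rho_{LS}(h)>0$ for every $h$.
\end{proposition}

\begin{proof}
Where the denominator in \eqref{flow} is positive, the drift is locally Lipschitz in $(\mu,x)$. The usual fixed point argument \cite{Szn} gives a unique maximal solution, with a smooth positive density for $t>0$. By the definition of $\lambda_\mu$, the field $v=\nabla\ln\mu+\nabla V_\mu+\lambda_\mu\nabla W$ is orthogonal to $\nabla W$ in $L^2(\mu)$. As in \cite{AA}, it follows that the constraint is conserved and that $\frac d{dt}\cE=-\int(v-\lambda_\mu\nabla W)\cdot v\,d\mu=-\cI$.

The set $\{\cE\le h\}$ is compact and consists of absolutely continuous measures. Hence the denominator is bounded below on it, and $\lambda_\mu$ is bounded on it. So the solution is global.

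We have $H(\mu')-H(\mu)\ge\int V_\mu\,d(\mu'-\mu)$ and $\int W\,d(\mu'-\mu)=0$, which gives \eqref{sandwich}. Taking $\mu'=\mu_\infty$ gives $\cE(\mu)-\cE_\infty\le\Ent[\mu|\Phi(\mu)]$. The log-Sobolev inequality on $\T$ and the Holley--Stroock perturbation lemma then give \eqref{HS}, and hence $\rho_{LS}(h)>0$.
\end{proof}

Given $V\in\mathcal V$ and $\lambda$, put $\gamma:=e^{-V-\lambda W}dx$ and $L:=\Delta-\nabla(V+\lambda W)\cdot\nabla$. Then
\begin{equation}\label{laplace}
\gamma(B_i)=(1+o(1))\Big(\frac{2\pi}\lambda\Big)^{d/2}\frac{e^{-V(x_i)-\lambda W_i}}{\sqrt{\det\nabla^2W(x_i)}}.
\end{equation}
For a probability measure $\mu=u^2\gamma$ with $u\ge0$, we write
\[
I:=4\int|\nabla u|^2d\gamma,\qquad p_i:=\mu(B_i),\qquad f_i:=p_i/\gamma(B_i).
\]
A \emph{grouping} is a partition $\cO$ of $\T$ whose cells are $B^c$ and unions of the $B_i$. We set $\mu^\cO:=\sum_{\Omega\in\cO}\mu(\Omega)\gamma(\cdot|\Omega)$, and write $\hat\mu$ for $\mu^\cO$ when $\cO$ is the finest grouping. In the next proposition the pair $(V,\lambda)$ is arbitrary. Afterwards, when a measure $\mu$ is given, these symbols refer to $(V_\mu,\lambda_\mu)$, so that $I=\cI(\mu)$.

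\begin{proposition}[\texttt{Local equilibrium}]\label{Local}
We have
\begin{gather}
\|\mu-\hat\mu\|+\mu(\T\setminus B')\le C\sqrt{I/\lambda}+e^{-c\lambda},\label{loc1}\\
\int_{B_i}(u-\sqrt{f_i})^2d\gamma\le CI/\lambda,
\qquad
(\sqrt{f_i}-\sqrt{f_j})^2\le e^{\lambda(S_{ij}+o(1))}I.\label{loc2}
\end{gather}
If $I\le1$, then, for every grouping $\cO$,
\begin{gather}
\big|\Ent[\mu|dx]-\Ent[\mu^\cO|dx]\big|\le\lambda^C\|\mu-\mu^\cO\|^{1/2},\label{loc3}\\
\Ent[\mu|dx]=\frac d2\ln\frac\lambda{2\pi e}+\sum_ip_i\ln\Big(p_i\sqrt{\det\nabla^2W(x_i)}\Big)+o(1)+O(\lambda^CI^{1/4}).\label{loc4}
\end{gather}
\end{proposition}

\begin{proof}
We use one fact from semiclassical analysis \cite{Sim,HSj}. For a Morse function with $N$ local minima on a closed manifold, the $(N+1)$-th eigenvalue of $-\Delta+\lambda\nabla W\cdot\nabla$ is at least $c\lambda$ for large $\lambda$. By the min-max principle the same holds for $-L$, since $V$ is bounded.

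Let $\Pi$ be the span of the first $N$ eigenfunctions in $L^2(\gamma)$. The distance from $u$ to $\Pi$ is at most $C\sqrt{I/\lambda}$. Take cutoffs in $C_c^\infty(B_i)$ equal to $1$ on $B_i'$, and normalize them in $L^2(\gamma)$. They are orthonormal and have Dirichlet energy at most $e^{-c\lambda}$. Their span has dimension $N$, so it is within $e^{-c\lambda}$ of $\Pi$. Thus $u$ is within $C\sqrt{I/\lambda}+e^{-c\lambda}$ of a combination of these cutoffs. Squaring gives \eqref{loc1}.

Let $\bar u_i$ be the mean of $u$ under $\gamma(\cdot|B_i)$. Since $0\le\bar u_i\le\sqrt{f_i}$, we have $\int_{B_i}(u-\sqrt{f_i})^2d\gamma\le2\int_{B_i}(u-\bar u_i)^2d\gamma$. The potential $V+\lambda W$ is $c\lambda$-convex on the convex set $B_i$, so the Poincar\'e inequality gives the first bound in \eqref{loc2}.

For the second, let $i\ne j$, let $l>S_{ij}$ be a regular value, and let $O$ be the component of $\{W<l\}$ containing $B_i\cup B_j$. Let $\bar u$ be the Lebesgue mean of $u$ on $O$. The unweighted Poincar\'e inequality gives $\int_O(u-\bar u)^2dx\le C_le^{\lambda l}I$. The density of $\gamma(\cdot|B_i)$ is at most $C\lambda^{d/2}$, so $(\sqrt{f_i}-\bar u)^2\le C_l\lambda^{d/2}e^{\lambda l}I$. The same holds for $j$, and $l$ can be taken arbitrarily close to $S_{ij}$.

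If $I\le1$, the square root of the density of $\mu$ has $H^1$ norm at most $C\lambda$. By the Sobolev inequality, the density has $L^\theta$ norm at most $\lambda^C$ for some $\theta>1$. The density of $\mu^\cO$ is at most $C\lambda^d$. Now \eqref{loc3} follows from the Cauchy--Schwarz inequality and
\[
|x\ln x-y\ln y|\le C|x-y|^{1/2}(1+x+y)^{\theta/2}\qquad(x,y\ge0).
\]
Finally, \eqref{loc4} follows from \eqref{loc1}, \eqref{loc3} and Laplace's method applied to the entropy of $\gamma(\cdot|B_i)$.
\end{proof}

The next estimate says that the flow cannot leave a local equilibrium unless the masses of the cells change.

\begin{proposition}[\texttt{Stability at fixed masses}]\label{Stab}
Let $\mu,\mu'\in\CM$ satisfy $\cE(\mu')\le\cE(\mu)$ and $\cI(\mu)\le1$, with $\lambda=\lambda_\mu$ large. Let $\cO$ be a grouping and $\delta\le1$. If $\|\mu-\mu^\cO\|\le\delta$ and $|\mu'(\Omega)-\mu(\Omega)|\le\delta$ for all $\Omega\in\cO$, then $\|\mu'-\mu\|\le\lambda^C\delta^{1/4}$.
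\end{proposition}

\begin{proof}
Write $\Phi=\Phi(\mu)$ and $\tilde\mu=\sum_\Omega\mu'(\Omega)\Phi(\cdot|\Omega)$. The chain rule for relative entropy and \eqref{sandwich} give
\[
\Ent[\mu'|\tilde\mu]=\Ent[\mu'|\Phi]-\Ent[\tilde\mu|\Phi]
\le\big(\Ent[\mu|\Phi]-\Ent[\mu^\cO|\Phi]\big)+\big(\Ent[\mu^\cO|\Phi]-\Ent[\tilde\mu|\Phi]\big).
\]
The first bracket is at most $\lambda^C\delta^{1/2}$ by \eqref{loc3}. The second involves only the masses of the cells. It is at most $C\lambda\delta^{1/2}$ because $\Phi(\Omega)\ge e^{-C\lambda}$. We conclude by Pinsker's inequality and $\|\tilde\mu-\mu\|\le C\delta$.
\end{proof}

\section{Transitions at a given temperature}\label{S3}

For deterministic $V_t\in\mathcal V$ and bounded $\lambda_t$, and a Brownian motion $\mathsf B$, consider
\begin{equation}\label{sde}
dX_t=-\nabla(V_t+\lambda_tW)(X_t)\,dt+\sqrt2\,d\mathsf B_t .
\end{equation}

\begin{proposition}[\texttt{Confinement}]\label{Trap}
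Let $U$ be a smooth open set such that $-\nabla W$ points strictly inwards on $\partial U$, and let $\mathcal K\subset U$ be compact. If $\lambda_t\ge\Lambda$ on $[0,T]$ and $X_0\in\mathcal K$, then $X$ leaves $U$ before time $T$ with probability at most $(1+T)e^{-c\Lambda}$. Here $c$ also depends on $U$ and $\mathcal K$.
\end{proposition}

\begin{proof}
Let $\varrho$ be the signed distance to $\partial U$, negative in $U$. Choose $\delta,\theta>0$ such that $\mathcal K\subset\{\varrho<-\delta\}$ and such that, on $\{-\delta\le\varrho\le0\}$, $\varrho$ is smooth and $\nabla\varrho\cdot\nabla W\ge2\theta$. Let $\psi(x)=\chi(x)e^{\theta\Lambda x}$, where $\chi$ is smooth and nondecreasing, vanishes for $x\le-\delta$, and equals $1$ for $x\ge-\delta/2$. In $U$, the generator applied to $\psi(\varrho)$ is at most $\psi''-(2\theta\Lambda-C)\psi'$. This is nonpositive for $\varrho\ge-\delta/2$, and at most $e^{-c\Lambda}$ elsewhere. Apply It\^o's formula up to the exit time.
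\end{proof}

Attach to $X$ an independent Poisson clock of rate one. A ring at which $X\in B_j$ is called a \emph{mark of type $j$}, and the other rings are ignored. For constant coefficients $(V,\lambda)$, let $g_j(x)$ be the probability, starting from $x$, that the first mark has type $j$. Then
\begin{equation}\label{gj}
(\mathbf 1_B-L)g_j=\mathbf 1_{B_j},\qquad\sum_jg_j=1.
\end{equation}
The numbers $\kappa_{ij}:=\int_{B_i}g_j\,d\gamma$ are symmetric in $i,j$, because $L$ is self-adjoint in $L^2(\gamma)$.

\begin{proposition}[\texttt{Transition rates}]\label{Cap}
For constant coefficients, the following hold.
\begin{enumerate}
\item[(a)] From any starting point, the probability of no mark before time $\lambda^3$ is at most $e^{-\lambda^2}$. Moreover $g_j\le e^{-c\lambda}$ on $B_i$ for $i\ne j$.
\item[(b)] If $i\neq j$ and $\{i,j\}$ is not an edge, then $\kappa_{ij}\le e^{-\lambda(S_{ij}+c)}$.
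\item[(c)] If $\{i,j\}$ is the edge of a saddle $\zeta$, and $-\omega_\zeta$ is the negative eigenvalue of $\nabla^2W(\zeta)$, then
\begin{equation}\label{EK}
\kappa_{ij}=(1+o(1))\,\frac{\lambda\omega_\zeta}{2\pi}\Big(\frac{2\pi}\lambda\Big)^{d/2}\frac{e^{-V(\zeta)-\lambda S_{ij}}}{\sqrt{|\det\nabla^2W(\zeta)|}}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{loc1}, a unit vector $u$ of $L^2(\gamma)$ with $\int|\nabla u|^2d\gamma\le1$ has $\int_Bu^2d\gamma\ge1/2$. Hence $\mathbf 1_B-L\ge1/2$. The probability of no mark before time $t$ is $e^{t(L-\mathbf 1_B)}1$, so its $L^2(dx)$ norm is at most $e^{C\lambda-t/2}$. By Girsanov's theorem and the Cauchy--Schwarz inequality, $e^L$ maps $L^2(dx)$ to $L^\infty$ with norm at most $e^{C\lambda^2}$. This proves the first claim. The second follows from it and from \cref{Trap} with $U=B_i(3\delta_0)$ and $T=\lambda^3$.

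For (b) and (c), fix a saddle $\zeta$ at which two components $O,O'$ of $\{W<S\}$ merge, where $S=W(\zeta)$. Let $\cA,\cA'$ index their minima, and let $i_0\in\cA$ and $j_0\in\cA'$ be the ends of the edge. The pairs with $S_{ij}=S$ are those with one index in $\cA$ and the other in $\cA'$. Write $B_\cA=\bigcup_{i\in\cA}B_i$.

\medskip\noindent\texttt{Starting near the saddle.} The compact curve formed by $\zeta$, its two descent curves, $x_{i_0}$ and $x_{j_0}$ is asymptotically stable for $\dot x=-\nabla W(x)$. Indeed, by the Hartman--Grobman theorem, an orbit starting very near $\zeta$ either converges to $\zeta$ or leaves a small neighbourhood of $\zeta$ close to a descent curve, which it then follows to a sink. A compact asymptotically stable set has a smooth strict Lyapunov function \cite{Wil}. A small sublevel set $U$ of this function is as in \cref{Trap}, and it meets no $B_j$ with $j\ne i_0,j_0$. Together with (a), this gives $c_0>0$ such that
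\begin{equation}\label{nearsaddle}
g_j\le e^{-c_0\lambda}\quad\text{on a fixed neighbourhood of $\zeta$, for all } j\ne i_0,j_0 .
\end{equation}

\noindent\texttt{Test functions.} Take Morse coordinates $y=(y_1,y')$ at $\zeta$, tangent to the eigenvectors of the Hessian, with $W=S-y_1^2+|y'|^2$ and $O$ on the side $y_1<0$. For small $\delta>0$, let $R_\delta$ be the part of $\{W<S+\delta^2\}$ in this chart where $|y_1|\le\delta$. One component $O_\delta$ of $\{W<S+\delta^2\}\setminus R_\delta$ contains $B_\cA$. It meets no other $B_j$, and touches $R_\delta$ only along $y_1=-\delta$.

Let $\psi$ decrease from $1$ to $0$ on $[-\delta,\delta]$. Take the function equal to $\psi(y_1)$ on $R_\delta$, to $1$ on $O_\delta$, and to $0$ elsewhere. Multiply it by a smooth cutoff of $W$ that equals $1$ below $S+\delta^2/2$ and $0$ above $S+3\delta^2/4$. Call the result $\phi$. On $B$ it coincides with $\mathbf 1_{B_\cA}$.

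\medskip\noindent\texttt{Proof of (b).} Let $j\notin\cA\cup\{j_0\}$. Take $\delta$ small with $\delta^2<c_0/2$, and take $\psi$ independent of $\lambda$ and such that $\phi$ is smooth. By \eqref{gj} and \eqref{nearsaddle},
\[
\sum_{i\in\cA}\kappa_{ij}=\int\phi\,Lg_j\,d\gamma=\int g_j\,L\phi\,d\gamma
\le C\lambda\Big(e^{-\lambda(S+\delta^2/2)}+e^{-c_0\lambda}e^{-\lambda(S-\delta^2)}\Big)\le e^{-\lambda(S+c)}.
\]
Exchanging $O$ and $O'$ and using symmetry gives $\kappa_{ij_0}\le e^{-\lambda(S+c)}$ for $i\in\cA\setminus\{i_0\}$. This proves (b). It also shows that $\kappa_{i_0j_0}=\sum_{i\in\cA,j\notin\cA}\kappa_{ij}+O(e^{-\lambda(S+c)})$.

\medskip\noindent\texttt{Proof of (c).} By \eqref{gj}, the function $g=\sum_{i\in\cA}g_i$ minimizes
\[
\mathcal Q(w):=\int|\nabla w|^2d\gamma+\int_B(w-\mathbf 1_{B_\cA})^2d\gamma,
\qquad\text{and}\qquad
\mathcal Q(g)=\int_{B_\cA}(1-g)\,d\gamma=\sum_{i\in\cA,\,j\notin\cA}\kappa_{ij}.
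\]
Where $|y|=O(\delta)$, up to factors $1+O(\delta)$, the metric is diagonal, $|\nabla y_1|^2=\omega_\zeta/2$, and
\[
d\gamma=2^{d/2}|\det\nabla^2W(\zeta)|^{-1/2}e^{-V(\zeta)-\lambda S}e^{\lambda y_1^2-\lambda|y'|^2}dy.
\]
Test $\mathcal Q$ with $\phi$, now taking $\psi'$ proportional to $e^{-\lambda y_1^2}$. This bounds $\mathcal Q(g)$ above by the right side of \eqref{EK}, times $1+O(\delta)$.

In particular $\mathcal Q(g)\le\lambda^Ce^{-\lambda S}$. By the unweighted Poincar\'e inequality, $g-1$ is therefore exponentially small in $H^1(O\cap\{W<S-\delta^2\})$, and $g$ is exponentially small in $H^1(O'\cap\{W<S-\delta^2\})$. By the trace theorem, $g(-2\delta,\cdot)-g(2\delta,\cdot)$ is exponentially close to $1$ in $L^2(\{|y'|<\delta\})$. The Cauchy--Schwarz inequality gives
\[
\int_{-2\delta}^{2\delta}|\partial_{y_1}g|^2e^{\lambda y_1^2}dy_1\ge\sqrt{\lambda/\pi}\;|g(-2\delta,y')-g(2\delta,y')|^2 .
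\]
Integrating against $e^{-\lambda|y'|^2}dy'$ gives the matching lower bound. Finally let $\delta\to0$.
\end{proof}

\begin{proposition}[\texttt{Properties of the roots}]\label{Roots}
The map $r$ has the following properties.
\begin{enumerate}
\item[(a)] If $i$ is shallow, then $W_{r(i)}<W_i$.
\item[(b)] If $r(i)\ne r(j)$, then $S_{i\,r(i)}\le S_{ij}$, with strict inequality if $\{i,j\}$ is an edge.
\item[(c)] If $r(i)\ne r(j)$, then $S_{ij}-W_{r(i)}\ge D$, and equality implies $r(i)=1$.
\item[(d)] We have $r(i_*)=1$ and $W_{r(j_*)}<W_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $l$ be the height at which $i$ becomes connected to $k=r(i)$. Until then no edge adjacent to the component of $i$ was rejected. So that component consists of all the minima of a component of $\{W<l\}$, and they are all shallow. The lowest of them, $j$, satisfies $l-W_j\le D_j<D$. If $W_k>W_j$, then $D_k\le l-W_k<D$, which is false. Hence $W_k<W_j\le W_i$.

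(b) Consider the first rejected edge on the path from $i$ to $j$, and let $i'$ be its end nearer to $i$. Then $r(i')=r(i)$, and $i'$ is connected to its root by edges lower than the rejected one. So $S_{i'\,r(i)}<S_{ij}$. Also $S_{ii'}\le S_{ij}$, and $i'=i$ when $\{i,j\}$ is an edge.

(c) Let $k=r(i)$ and $k'=r(j)$. By (b), $S_{kk'}\le S_{ij}$. If $W_{k'}<W_k$, then $S_{kk'}-W_k\ge D_k\ge D$, and $D_k=D$ only for $k=1$. Otherwise $S_{kk'}-W_k>S_{kk'}-W_{k'}\ge D_{k'}\ge D$.

(d) Let $O\ni x_1$ and $O'$ be the components of $\{W<W_1+D\}$ that merge at $z$. The lowest minimum of $O'$ is below $x_1$, so it is deep. Thus both components contain deep minima, and every minimum in either of them finds its root in the same component. Any minimum of $O\cup O'$ above $x_1$ is shallow, and $x_1$ is the lowest minimum of $O$. The claim follows.
\end{proof}

\section{The cold phase of the constrained flow}\label{S4}

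In this section $(\mu_t)$ is the solution of \cref{Thm2}, with $n$ large. We write $\lambda_t=\lambda_{\mu_t}$, $V_t=V_{\mu_t}$ and $p_i(t)=\mu_t(B_i)$. Thus $\mu_t$ is the law of the solution of \eqref{sde}. We put
\[
\tau:=\inf\{t\geq0:\lambda_t\le\Lambda_*\}\in[0,\infty],
\]
where $\Lambda_*$ is a large constant. The constants in this section do not depend on $\Lambda_*$.

\subsection*{\underline{Slow variation of the multiplier}}

\begin{proposition}[\texttt{Persistence of local equilibrium}]\label{Slow}
There is a time $t_1<\tau$ with $t_1\le e^{dD/(4\eps_n)}$, $\cI(\mu_{t_1})\le1$ and $\lambda_{t_1}\asymp1/\eps_n$, such that
\begin{equation}\label{layer}
\sum_i|p_i(t)-p_i(0)|+\mu_t(B^c)+|\eps(\mu_t)-\eps_n|\le e^{-c/\eps_n}\qquad(0\le t\le t_1).
\end{equation}
For $t\in[t_1,\tau]$ and $t'\in[t,t+\lambda_t^3]$,
\begin{gather}
\|\mu_t-\hat\mu_t\|+\mu_t(B^c)+|\lambda_{t'}-\lambda_t|+\|V_{t'}-V_t\|_{C^1}\le e^{-c\lambda_t},\label{slow1}\\
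\cE(\mu_t)=\tfrac d2\ln\lambda_t+O(1).\label{slow2}
\end{gather}
\end{proposition}

\begin{proof}
On $B_i$ we have $|\nabla W|^2\asymp W-W_i$ and $\Delta W-\nabla V\cdot\nabla W\asymp1$. So there are $C_0$ and $\bar\eps>0$ such that
\begin{equation}\label{thermo}
C_0^{-1}\le\lambda_\mu\,\eps(\mu)\le C_0\qquad\text{whenever }\mu(B^c)\le\eps(\mu)\text{ and }0<\eps(\mu)\le2\bar\eps .
\end{equation}
We shall decrease $\bar\eps$ when needed. On $\CM$, the constraint reads
\begin{equation}\label{energy}
\eps(\mu)=M-\sum_i\mu(B_i)W_i+O(\mu(B^c)).
\end{equation}

\noindent\texttt{One window.} Suppose that at time $s$ we have $\eps:=\eps(\mu_s)\in(0,\bar\eps]$ and $\xi:=\mu_s(\T\setminus B')\le\eps^2$. Consider the window $[s,s+e^{3a/\eps}]$, where $a\le dD/12$ is a small positive constant. As long as $\lambda_t\ge1/(3C_0\eps)$, \cref{Trap} with $U=B_i$ and $\mathcal K=\overline{B_i'}$, together with \eqref{energy}, gives
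\begin{equation}\label{window}
\sum_i|p_i(t)-p_i(s)|+\mu_t(B^c)+|\eps(\mu_t)-\eps|\le C(\xi+e^{-a/\eps}).
\end{equation}
Then $\eps/2\le\eps(\mu_t)\le2\eps$, and \eqref{thermo} improves the bound to $\lambda_t\ge1/(2C_0\eps)$. By continuity, \eqref{window} holds on the whole window, and $\lambda_t\asymp1/\eps$ there.

Comparing with Brownian motion by Girsanov's theorem gives $\cE(\mu_{s+1})\le C\eps^{-2}$. This bounds the total dissipation after time $s+1$. Hence the middle third of the window contains a time $t$ with $\cI(\mu_t)\le e^{-2a/\eps}\le e^{-a/\eps(\mu_t)}$.

\medskip\noindent\texttt{Iteration.} Call $s$ \emph{good} if $\mu_s(B^c)\le\eps(\mu_s)\le\bar\eps$ and $\cI(\mu_s)\le e^{-a/\eps(\mu_s)}$. The first step, with $s=0$ and $\xi=0$, gives a good time $t_1<\tau$ with the stated properties.

At a good time $s$, \eqref{thermo} and \eqref{loc1} give $\|\mu_s-\hat\mu_s\|+\xi\le e^{-c\lambda_s}\le\eps(\mu_s)^2$. So the first step applies again. By \eqref{window} and \cref{Stab} for the finest grouping, $\|\mu_t-\mu_s\|\le e^{-c\lambda_s}$ on the window of $s$. The denominator in \eqref{flow} is at least $c/\lambda_s$, so
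\begin{equation}\label{lip}
|\lambda_t-\lambda_s|+\|V_t-V_s\|_{C^1}\le C\lambda_s^2\|\mu_t-\mu_s\|\le e^{-c\lambda_s}.
\end{equation}
If $s\le\tau$ and $\Lambda_*\ge2C_0/\bar\eps$, then $\eps(\mu_s)\le\bar\eps/2$, and the time found in the middle third is good again.

We obtain good times $t_1<t_2<\cdots$, at least one unit apart, and continue as long as $t_k\le\tau$. For $t\in[t_k,t_{k+1}]$, the interval $[t,t+\lambda_t^3]$ lies in the window of $t_k$. This gives \eqref{slow1}. Estimate \eqref{slow2} holds at good times by \eqref{loc4}, and between them by \eqref{lip} and the monotonicity of $\cE(\mu_t)$.
\end{proof}

Since $\cE(\mu_t)$ decreases at rate $\cI(\mu_t)$, \eqref{slow2} has two consequences for $t_1\le s\le t\le\tau$:
\begin{equation}\label{dissip}
\lambda_t\le C\lambda_s,
\qquad
\int_{t_1}^te^{-c\lambda_s}\cI(\mu_s)\,ds\le\int_{\cE(\mu_t)}^\infty\exp(-c'e^{2h/d})\,dh\le e^{-c''\lambda_t}.
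\end{equation}
An error of size $e^{-c\lambda}\cI$ in a rate is therefore negligible, however long the time interval.

\subsection*{\underline{Balance of mass}}

Let $q_j(t)$ be the probability that the first mark of $X$ after time $t$ has type $j$. For deep $k$, put $m_k(t):=\sum_{r(j)=k}q_j(t)$.

\begin{proposition}[\texttt{Kramers flux along the flow}]\label{Flux}
On $[t_1,\tau]$ we have $|q_j(t)-p_j(t)|\le e^{-c\lambda_t}$. The functions $m_k$ are Lipschitz and, with $\lambda=\lambda_t$, for almost every $t\in[t_1,\tau]$,
\begin{equation}\label{balance}
\dot m_k=\Big[\big(\mathbf 1_{k=r(j_*)}-\mathbf 1_{k=1}\big)\,p_1(t)A(V_t)+o(1)\Big]\lambda e^{-D\lambda}+O\big(e^{-c\lambda}\cI(\mu_t)\big).
\end{equation}
Here $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $t$ and $n$.
\end{proposition}

\begin{proof}
Let $\tilde g_j(t,x)$ be the probability that the first mark after $t$ has type $j$, given $X_t=x$. These probabilities sum to one, because the drift is bounded. The type of the next mark changes only at marks, and marks of type $i$ occur at rate $\mathbf 1_{B_i}(X_t)$. By the strong Markov property,
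\begin{equation}\label{master}
\dot q_j=\sum_{i\ne j}(F_{ij}-F_{ji}),\qquad F_{ij}(t):=\int_{B_i}\tilde g_j(t,x)\,\mu_t(dx).
\end{equation}

Fix $t\in[t_1,\tau]$, and let $g_j,\gamma,\kappa_{ij},u,f_i,I$ refer to $\mu_t$ and $(V_t,\lambda_t)$. On $[t,t+\lambda^3]$, compare \eqref{sde} with the process whose coefficients keep their values at time $t$. By \eqref{slow1}, the logarithm of the Girsanov density has quadratic variation at most $e^{-c\lambda}$. Under either law, its modulus therefore exceeds $1/\lambda$ with probability at most $e^{-\lambda^2}$. Together with \cref{Cap}(a), this gives, uniformly in $x$,
\[
\tilde g_j(t,x)=(1+O(1/\lambda))\,g_j(x)+O(e^{-\lambda^2}).
\]
In particular $\tilde g_j(t,\cdot)\le e^{-c\lambda}$ on $B_i$ for $i\ne j$. Since $\mu_t(B^c)\le e^{-c\lambda}$, we get $|q_j-p_j|\le e^{-c\lambda}$.

By \eqref{master}, only pairs with $r(i)\ne r(j)$ contribute to the derivatives of the $m_k$. Take such a pair, and put $k=r(i)$. Minkowski's inequality, \eqref{loc2} and \cref{Cap}(a) give
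\[
\Big|\Big(\int_{B_i}g_ju^2d\gamma\Big)^{1/2}-(\kappa_{ij}f_k)^{1/2}\Big|
\le(e^{-c\lambda}I)^{1/2}+\big(\kappa_{ij}e^{\lambda(S_{ik}+o(1))}I\big)^{1/2}.
\]
By \cref{Cap}(b)--(c) and \cref{Roots}(b), we have $\kappa_{ij}e^{\lambda S_{ik}}\le e^{-c\lambda}$, whether or not $\{i,j\}$ is an edge. Squaring and using Young's inequality, we obtain
\[
F_{ij}=(1+O(1/\lambda))\,\kappa_{ij}f_k+O(e^{-c\lambda}I+e^{-\lambda^2}).
\]
Now $f_k\le C\lambda^{d/2}e^{\lambda W_k}$. By \cref{Cap}(b)--(c) and \cref{Roots}(c)--(d), it follows that $\kappa_{ij}f_k\le e^{-\lambda(D+c)}$ unless $(i,j)=(i_*,j_*)$. For that pair, \eqref{laplace} and \eqref{EK} give $\kappa_{ij}f_1=(1+o(1))p_1A(V_t)\lambda e^{-D\lambda}$.
\end{proof}

\begin{proposition}[\texttt{Shallow wells stay almost empty}]\label{Empty}
For $t\in[t_1,\tau]$ and shallow $i$, we have $p_i(t)\le e^{-c\lambda_t}$. Hence $|p_k(t)-m_k(t)|\le e^{-c\lambda_t}$ for deep $k$.
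\end{proposition}

\begin{proof}
Choose $D'\in(0,D)$ larger than every shallow depth. For shallow $i$, choose $j$ with $W_j<W_i$ and $S_{ij}=W_i+D_i$. By \eqref{laplace} and \eqref{loc2},
\[
p_i\le2\gamma(B_i)\big(f_j+(\sqrt{f_i}-\sqrt{f_j})^2\big)\le Ce^{-\lambda(W_i-W_j)}+e^{\lambda(D_i+o(1))}I .
\]
Call $s\in[t_1,\tau]$ \emph{clean} if $\cI(\mu_s)\le1$ and $p_i(s)\le e^{-c_1\lambda_s}$ for all shallow $i$. By this inequality, we can fix $c_1>0$ so that every $s\in[t_1,\tau]$ with $\cI(\mu_s)\le\lambda_se^{-D'\lambda_s}$ is clean. By \eqref{layer}, we can also ensure that $t_1$ is clean.

Let $\cO$ be the grouping of the $B_i$ according to their roots. Let $s$ be clean and $\Lambda=\lambda_s$. By \eqref{slow1} and \cref{Roots}(a), $\|\mu_s-\mu_s^\cO\|\le e^{-c\Lambda}$. Consider $s\le t\le\min(\tau,s+e^{D'\Lambda})$. As long as $|\lambda_t-\Lambda|\le1$, \cref{Flux} and \eqref{dissip} show that the masses of the cells of $\cO$ have changed by at most $e^{-c\Lambda}$. \cref{Stab} then gives $\|\mu_t-\mu_s\|\le e^{-c\Lambda}$, and so $|\lambda_t-\Lambda|\le e^{-c\Lambda}$ as in \eqref{lip}. By continuity these bounds hold on the whole interval, and they prove the claim there.

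If the interval ends before $\tau$, its second half contains a clean time, because the total dissipation after $s$ is at most $C\ln\Lambda$ by \eqref{slow2}. We conclude by induction.
\end{proof}

\section{Examples and applications}\label{S5}

\subsection*{\underline{Levels without frozen states}}

\begin{example}[\texttt{Bounded relaxation time}]\label{NoFrozen}
The hypothesis of \cref{Thm1} is necessary. If $|\lambda_\mu|\to\infty$ and $\cI(\mu)/|\lambda_\mu|\to0$ along a sequence in $\CM$, then \eqref{loc1}, applied to $W$ or to $-W$, shows that its limit points are frozen. So in the absence of frozen states, $|\lambda_\mu|\le C(1+\cI(\mu))$. The Sobolev and Jensen inequalities give $\cE(\mu)\le C\ln(2+\cI(\mu)+\lambda_\mu^2)$. Hence $\cI\ge e^{c\cE}$ when $\cE$ is large. With \cref{Basic}, this shows that $T_\eta(h)$ and $1/\rho_{LS}(h)$ are bounded in $h$.
\end{example}

\subsection*{\underline{Double well}}

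\begin{example}[\texttt{Entropy maximization on the circle}]
Let $d=1$ and $H=0$. Suppose that $W$ has exactly two minima, with $W_2<W_1$. Let $z$ be the lower of its two maxima, so that $D=W(z)-W_1$. For $W_2<M\le W_1$ there is exactly one frozen state, with $\nu_1=(M-W_2)/(W_1-W_2)$. We find
\[
\Gamma=2\pi eD\prod_{i=1}^2\big(\nu_i^2\,W''(x_i)\big)^{-\nu_i},
\qquad
\tau_n\sim\frac{8\pi e^{2bD}\,\eps_n^3\,e^{D/(2\eps_n)}}{D(M-W_2)\sqrt{W''(x_1)|W''(z)|}},
\]
where
\[
b=\sum_{i=1}^2\nu_i\Big(\frac{5W'''(x_i)^2}{24W''(x_i)^3}-\frac{W''''(x_i)}{8W''(x_i)^2}\Big).
\]
For $W_1<M<W(z)$, \cref{NoFrozen} applies. The worst relaxation time thus changes from doubly exponential to bounded as $M$ crosses $W_1$. The equilibrium shows no sign of this change, since it depends analytically on $M$.
\end{example}

\section{Proof of main theorems}\label{S6}

\begin{proof}[Proof of \cref{Thm2}]
We take $\tau_n=\tau$ and keep the notation of \cref{S4}.

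\medskip\noindent\texttt{Equation for the thermal energy.} By \eqref{energy}, \eqref{slow1} and \cref{Empty},
\[
\eps(\mu_t)=M-\sum_{k\ \mathrm{deep}}m_k(t)W_k+O(e^{-c\lambda_t})\qquad(t_1\le t\le\tau).
\]
Multiply \eqref{balance} by $-W_k$, sum over $k$ and integrate from $t_1$. The terms containing $\cI$ are controlled by \eqref{dissip}, and the value at $t_1$ by \eqref{layer}. We obtain an absolutely continuous function $y$ with
\begin{equation}\label{ode}
y_{t_1}=\eps_n,\qquad y_t=\eps(\mu_t)+O(e^{-c\lambda_t}),\qquad
\dot y_t=\big(Qp_1(t)A(V_t)+o(1)\big)\lambda_te^{-D\lambda_t}.
\end{equation}
By \eqref{slow1} and \eqref{laplaceb}, we also have
\begin{equation}\label{state}
y_t=\frac d{2\lambda_t}+\frac{\sum_ip_i(t)b_i(V_t)}{\lambda_t^2}+O(\lambda_t^{-3}).
\end{equation}

\noindent\texttt{Little mass moves.} As long as $p_1(t)\ge\nu_1/2$, we have $\dot y_t\asymp\lambda_te^{-D\lambda_t}$. Then \eqref{balance} and \eqref{dissip} give $|m_k(t)-m_k(t_1)|\le Cy_t+e^{-c\lambda_t}$. Therefore
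\begin{equation}\label{masses}
\sum_i|p_i(t)-p_i(0)|\le C/\lambda_t\le C/\Lambda_* .
\end{equation}
Since $p_1(0)\to\nu_1$, the condition $p_1(t)\ge\nu_1/2$ persists on $[t_1,\tau]$ when $\Lambda_*$ and $n$ are large.

Moving the mass in each $B_i$ to $x_i$ has quadratic cost at most $C\eps(\mu_t)$. So \eqref{masses} and \eqref{layer} give
\begin{equation}\label{dist}
\mathcal W_2^2(\mu_t,\mu_0)\le C/\lambda_t\quad(t_1\le t\le\tau),
\qquad
\mathcal W_2^2(\mu_t,\mu_0)\le C\eps_n\quad(t\le t_1).
\end{equation}

\noindent\texttt{Integration.} From now on, $o(1)$ denotes a quantity that tends to zero when both $n$ and $\lambda_t$ tend to infinity, uniformly in $t\in[t_1,\tau]$. By \eqref{masses} and \eqref{dist}, $p_i(t)=\nu_i+o(1)$ and $\|V_t-V_\nu\|_{C^2}=o(1)$. Put
\[
\beta_t:=\frac d{2y_t}+\frac{2b}d,\qquad G(\beta):=K\beta^{-3}e^{D\beta}.
\]
By \eqref{state}, $\beta_t=\lambda_t+o(1)$. By \eqref{ode} and the definition \eqref{constants} of $K$,
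\[
\dot\beta_t=-(1+o(1))\frac{2Q\nu_1A(V_\nu)}d\,\beta_t^3e^{-D\beta_t},
\qquad\text{that is,}\qquad
\frac d{dt}G(\beta_t)=-1+o(1).
\]
We now fix $\Lambda_*$ so large that, for large $n$, the last error is at most $1/2$ and $|\beta_t-\lambda_t|\le1$. Since $G$ is positive, $\tau$ is finite. Moreover $G(\beta_\tau)\le C$, and for every $R$ the time spent in $[t_1,\tau]$ with $\lambda_t\le R$ is bounded uniformly in $n$. Integrating from $t$ to $\tau$ gives
\begin{equation}\label{clock}
\tau-t=(1+o(1))\,G(\beta_t),\qquad \tfrac12(\tau-t)\le G(\beta_t)\le C+\tfrac32(\tau-t).
\end{equation}

\noindent\texttt{Conclusion.} We have $\beta_{t_1}=d/(2\eps_n)+2b/d$, and $t_1\le e^{dD/(4\eps_n)}$ is negligible compared with $G(\beta_{t_1})$. So \eqref{clock} at $t=t_1$ proves (i).

For $t=\tau-s_n$ as in (iii), we have $t\ge t_1$ for large $n$. By \eqref{clock}, $\lambda_t\to\infty$ and $s_n\sim K\lambda_t^{-3}e^{D\lambda_t}$. Taking logarithms proves (iii).

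By \eqref{clock}, $\lambda_t\ge c\ln(2+\tau-t)$ on $[t_1,\tau]$. By (i), $\eps_n\le C/\ln(2+\tau)$. So \eqref{dist} gives the first half of (ii). Finally, \eqref{slow2} gives $\cE(\mu_\tau)\le h_*$ with $h_*$ independent of $n$. After time $\tau$, the quantity $\cE(\mu_t)-\cE_\infty$ therefore decays at least at the exponential rate $2\rho_{LS}(h_*)>0$. This is the second half of (ii).
\end{proof}

\begin{proof}[Proof of \cref{Thm1}]
Gronwall's lemma gives $T_\eta(h)\le\frac1{2\rho_{LS}(h)}\ln\frac{h-\cE_\infty}\eta$ for large $h$. It is therefore enough to bound both $T_\eta$ and $\rho_{LS}$ from below.

\medskip\noindent\texttt{Lower bound on the relaxation time.} Let $\nu$ be frozen. By symmetry we may assume that it is carried by the minima. Let $x_N$ be the global minimum, and let $\alpha_i$ be the probability measure proportional to $\mathbf 1_{B_i'}e^{-\beta W}dx$. For large $\beta$ there is a positive $\theta=O(1/\beta)$ such that
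\[
\mu_0:=(1-\theta)\sum_i\nu_i\alpha_i+\theta\alpha_N\in\CM .
\]
This measure is carried by the deep wells and tends to $\nu$ as $\beta\to\infty$. By Laplace's method,
\[
\eps(\mu_0)\sim\frac d{2\beta},\qquad\cE(\mu_0)=\frac d2\ln\frac\beta{2\pi e}+\Sigma(\nu)+o(1).
\]
Fix $\delta\in(0,1)$ and take $\beta=(1-\delta)\,2\pi e\,e^{2(h-\Sigma(\nu))/d}$. Then $\cE(\mu_0)\le h$ for large $h$. Apply \cref{Thm2} along any sequence $h\to\infty$. By (iii) and \eqref{slow2}, $\cE(\mu_{\tau/2})\to\infty$, so $T_\eta(h)\ge\tau/2$ for large $h$. By (i), $\ln\tau\sim D(\nu)\beta$. Letting $\delta\to0$ and optimizing over $\nu$ gives $\liminf e^{-2h/d}\ln T_\eta(h)\ge\Gamma$.

\medskip\noindent\texttt{Lower bound on the log-Sobolev constant.} Suppose that $\limsup e^{-2h/d}\ln(1/\rho_{LS}(h))>\Gamma$. Then there are $\Gamma'>\Gamma$, $h_n\to\infty$ and $\mu_n\in\CM$ with $\cE(\mu_n)\le h_n$, such that
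\begin{equation}\label{contra}
\frac{\cI(\mu_n)}{\cE(\mu_n)-\cE_\infty}\to0,\qquad\cI(\mu_n)\le\exp(-\Gamma'e^{2h_n/d}).
\end{equation}
By \eqref{HS}, $\lambda_n:=\lambda_{\mu_n}$ satisfies $|\lambda_n|\to\infty$. Passing to a subsequence and using the symmetry, we may assume that $\lambda_n\to+\infty$ and that $\mu_n$ converges to some $\nu$. By \eqref{loc1}, $\nu$ is a frozen state carried by the minima.

Also by \eqref{loc1}, at least half of the mass of $\mu_n$ lies within distance $\lambda_n^{-1/4}$ of the minima. This forces $h_n\ge c\ln\lambda_n-C$. By \eqref{contra}, $\cI(\mu_n)$ then decays faster than any power of $\lambda_n$, and \eqref{loc4} gives
\[
h_n\ge\cE(\mu_n)=\frac d2\ln\frac{\lambda_n}{2\pi e}+\Sigma(\nu)+o(1).
\]
Choose $i$ with $\nu_i>0$ and $D_i=D(\nu)$, and then $j$ with $W_j<W_i$ and $S_{ij}=W_i+D_i$. By \eqref{laplace}, $f_i\ge ce^{\lambda_nW_i}$ and $f_j=o(f_i)$. Hence \eqref{loc2} and the last display give
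\[
\cI(\mu_n)\ge e^{-\lambda_n(D(\nu)+o(1))}\ge\exp\big(-(\Gamma+o(1))e^{2h_n/d}\big).
\]
This contradicts \eqref{contra}.
\end{proof}

\begin{proof}[Proof of \cref{Thm3}]
The preceding proof provides initial data that satisfy the hypotheses of \cref{Thm2}. Consider the shifted curves $t\mapsto\mu^n_{\tau_n+t}$, and fix $R>0$. By \eqref{clock} and \eqref{slow2}, for large $n$ and $t\ge-R$ they stay in a fixed sublevel set of $\cE$. On this compact set the map $\mu\mapsto\lambda_\mu$ is continuous and bounded. The drifts are therefore uniformly bounded, and the curves are equicontinuous for $\mathcal W_2$.

By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\mathbb R$, together with its multipliers. The limit is a solution of \eqref{flow} in $\CM$. Its limits at $\pm\infty$ follow from \cref{Thm2}(ii), the lower semicontinuity of $\cE$ and the uniqueness of $\mu_\infty$. The expansion of its multiplier follows from \cref{Thm2}(iii) by a diagonal argument.
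\end{proof}

\end{document}
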